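\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\h}{\hspace*{0.2in}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Restoring Stability in Subquadratic Amortized Time for Marriage Markets with Small Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Restoring Stability in Markets with Small Cores}
\institute{}
\maketitle

\begin{abstract}
Stable matchings are used in systems whose participants arrive, leave and change their preferences. With $n$ agents, the known ways of restoring stability after one such update take $\Theta(n^2)$ time in the worst case, as long as starting from scratch. We give a deterministic algorithm that maintains the man-optimal and woman-optimal stable matchings in $\tilde O(n^{5/3}+nd)$ amortized time per update, after $\tilde O(n^2)$ preprocessing. Here $d$ bounds the number of agents with more than one stable partner, and the preferences are otherwise arbitrary. The time is truly subquadratic whenever $d\le n^{1-\Omega(1)}$, although one update may move the proposal vector by $\Theta(n^2)$ even when $d=0$. Under the Online Matrix-Vector conjecture some restriction is necessary: on general markets no online algorithm has truly subquadratic update time, even if agents only arrive and any stable matching is accepted.
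\end{abstract}

\section{Introduction}

A matching of men to women, or of clients to servers, is stable if no two agents would both leave their partners for each other. The Gale-Shapley (GS) algorithm \cite{gs} finds such a matching among $n$ agents in $O(n^2)$ time. Quadratic time is necessary when the preference lists have not been seen before \cite{ng,gnor}. The book \cite{gi} covers the classical theory.

In a running system the lists have been seen before, and only one agent changes at a time. Roth and Vande Vate \cite{rvv} and Blum, Roth and Rothblum \cite{brr} showed how a sequence of proposals absorbs a newcomer or a vacancy. Garg and Hu \cite{gh} were motivated by such incremental and dynamic uses. They represent a matching by its \emph{proposal vector}, which lists the rank that each man gives to his partner. Their Algorithms $\alpha$, $\beta$ and $\gamma$ search for a stable vector by moving up and down from a given one, and their Algorithm $\delta$ finds the closest stable vector. None of these methods has a worst-case bound below $n^2$ for one update. This paper asks when restoring stability is actually cheaper than running the GS algorithm again.

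Other work on changing markets has different goals. It minimizes the number of broken pairs \cite{bred,bhn}, looks for matchings that survive a change \cite{gangam}, or studies approximate and decentralized stability \cite{klm,cgz}. Subquadratic static algorithms are known for some succinctly described preferences \cite{kmps}. We know of no earlier subquadratic update bound for exact stability with explicit lists under the sole promise that the stable matching is unique.

Our answer depends on the size of the core. Call an agent \emph{flexible} if it has more than one stable partner, and let $d$ be the number of flexible agents. This number is zero if one side has a common ranking of the other. It is a very small fraction of $n$ in the American residency match \cite{rp}, and a vanishing fraction in several random models \cite{im,akl}. We obtain amortized update time $\tilde O(n^{5/3}+nd)$, where $\tilde O$ hides powers of $\log n$. The saving is polynomial when $d\le n^{1-\Omega(1)}$. A small core does not make updates local. Even with $d=0$, each update may make $\Theta(n)$ men pass over $\Theta(n)$ women each, so the algorithm cannot afford to look at the proposals that it skips.

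The main new fact is that these proposals cannot behave independently. Over $g$ consecutive updates, record for each man and woman the times at which she would accept him. There are $\Theta(n^2)$ such records and $2^g$ possible values. We prove that when the stable matching is always unique, only $O(g^3)$ values occur, whatever $n$ is. For each value, a man needs to remember only his favorite woman.

Several ingredients come from earlier work. Algorithm $\zeta$, which repairs the matching, combines rotations \cite{il,gi} with the proposal chains of \cite{rvv,brr,bcf}. Our counting argument was suggested by the comparator-network view of stable marriage \cite{sub,feder}, and by G\'al and Robere's bound on the size of comparator circuits \cite{gr}. Their argument needs an acyclic circuit, whereas a market has feedback. Algorithm $\eta$, the data structure, uses Hopcroft's smaller-half rule \cite{hop}. Its analysis, one time scale after another, resembles that of Kempa and Kociumaka for strings \cite{kk}. That few distinct patterns allow fast matrix-vector products is also a known theme \cite{abm}.

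Our results are as follows.
\begin{itemize}
\item If lists have length at most $L$, both optimal stable matchings can be maintained deterministically in $\tilde O(nL^{2/3}+dL)$ amortized time per arrival, departure or change of preferences (Theorem~\ref{thm:main}). Recomputation costs $O(nL)$.
\item After any update, the stable vector closest to a given vector can be found in a further $\tilde O(n+d^{2+o(1)})$ time (Corollary~\ref{cor:closest}).
\item If one fixed ranking of the pairs induces all lists, the amortized time is $\tilde O(n\sqrt L)$ (Corollary~\ref{cor:greedy}).
\item Under the Online Matrix-Vector conjecture, amortized time $O(n^{2-\epsilon})$ is impossible for online algorithms on unrestricted markets (Theorem~\ref{thm:lower}). There, the quadratic time of the known methods is essentially optimal.
\end{itemize}

\section{Markets, Walks and Chains}\label{sec:model}

A \emph{market} $P$ consists of men and women, each with a strictly ordered list of agents of the other side. Listing is mutual, and a \emph{pair} means two agents who list each other. In a matching $X$, the partner of $v$ is $X(v)$. We write $X(v)=\bot$ if $v$ is single, and rank $\bot$ below the whole list. Agent $u$ \emph{desires} $v$ in $X$ if $u$ lists $v$ and prefers $v$ to $X(u)$. A pair outside $X$ is \emph{blocking} if each member desires the other, and \emph{slack} if neither does. The matching is stable if no pair is blocking. We use three classical facts \cite{gs,gsot,gi}.
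\begin{enumerate}
\item[(F1)] One stable matching $M(P)$ is best for all men and worst for all women. Another, $W(P)$, possibly the same, is best for all women and worst for all men.
\item[(F2)] The same agents are single in all stable matchings.
\item[(F3)] If $a$ is a man, no woman prefers $W(P-a)$ to $W(P)$.
\end{enumerate}
The flexible agents are those whose partners in $M(P)$ and $W(P)$ differ. Their number is $d(P)$.

An \emph{update} concerns one agent $a$. Either $a$ leaves, or $a$ arrives with a list and a position in each relevant list, or $a$ leaves and at once returns with new data. The last form covers any change of $a$'s preferences. It counts as one update, and we give the returning agent a new name. The relative order of the other agents in a list is never affected. Updates are revealed one at a time. There are always at most $n$ agents, and lists have length at most $L\le n$. We keep the lists in balanced search trees, so a rank is found in $O(\log n)$ time.

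\begin{example}
For $1\le i\le k$, let man $m_i$ list $w_i,f_1,\dots,f_k,w_{i+1}$, and let man $c_i$ list only $f_i$. Let $m_0$ list only $w_1$. All women follow the order $c_1,\dots,c_k,m_0,\dots,m_k$, so the stable matching is unique. Without $m_0$, each $m_i$ marries $w_i$. With $m_0$, each $m_i$ marries $w_{i+1}$. Every arrival or departure of $m_0$ moves the proposal vector by $\Theta(n^2)$.
\end{example}

Let $X$ be stable. Define $\nxt(v)$ as the first agent on the list of $v$ who desires $v$, or $\bot$ if there is none. By stability, $v$ prefers $X(v)$ to every agent who desires $v$. If $\nxt(v)$ is a matched agent, let $\suc(v)=X(\nxt(v))$; otherwise $\suc(v)$ is undefined. The \emph{walk} from $v$ is $v,\suc(v),\suc(\suc(v)),\dots$. It stays on one side of the market, and it either stops or runs into a \emph{cycle}, usually called a rotation. To \emph{eliminate} a cycle is to match each of its members $v$ with $\nxt(v)$. The members become worse off and their former partners become better off.

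\begin{lemma}\label{lem:cycle}
Eliminating a cycle gives a stable matching.
\end{lemma}
\begin{proof}
Consider a pair $\{u,v\}$ with $v$ on the side of the cycle. If $u$ desires $v$ afterwards, then $u$ did so before. The new partner of $v$ is $X(v)$ or $\nxt(v)$, and $v$ likes both at least as much as $u$. So the pair does not block. \qed
\end{proof}

\begin{lemma}\label{lem:closed}
Let $X$ be stable in $P$. Let $Y$ be stable in $P$, or in $P-a$ for a man $a$. Suppose that no woman prefers $Y$ to $X$, and let $Z$ be the set of women who prefer $X$ to $Y$. For $j\in Z$, with $\nxt$ and $\suc$ taken in $X$:
\begin{enumerate}
\item[(a)] $j$ likes $\nxt(j)$ at least as much as $Y(j)$;
\item[(b)] if $\suc(j)$ is defined, it lies in $Z$;
\item[(c)] if $Y$ is stable in $P$, then $\suc(j)$ is defined.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that $Y(j)$ is a man $i$. Then $X(i)\ne j$. Suppose that $i$ does not desire $j$ in $X$, so that he prefers $j'=X(i)$ to $j$. Since $Y(j')\ne i$, woman $j'$ prefers $i$ to $Y(j')$, and $\{i,j'\}$ blocks $Y$. Hence $i$ desires $j$, which gives (a).

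(b) Let $i=\nxt(j)$ be a man. We claim that he cannot belong to the market of $Y$ and have $Y(i)=X(i)$. If he did, he would desire $j$ in $Y$, and by (a) she would desire him. If $\suc(j)$ were outside $Z$, she would be matched to $i$ in both matchings, against the claim.

(c) Woman $j$ is matched in $X$, and by (F2) also in $Y$. By (a), $\nxt(j)$ is a man. If he were single in $X$, he would be single in $Y$, against the claim. \qed
\end{proof}

\begin{corollary}\label{cor:worst}
A stable matching is the worst one for a side if and only if there is no cycle on that side.
\end{corollary}
\begin{proof}
One direction is Lemma~\ref{lem:cycle}. For the other, say for women, apply Lemma~\ref{lem:closed} with $Y=M(P)$. If $X\ne Y$, a walk that starts in $Z$ never stops. \qed
\end{proof}

A walk that stops lets us add or remove an agent $a$. If $a$ arrives, regard $a$ as single, define $\nxt(a)$ by the same rule, and take the walk from $a$. If $a$ leaves, take the walk from $X(a)$ in the old market, or the empty walk if $a$ is single. Suppose that this walk stops. The \emph{chain step} of $a$ matches every $v$ on the walk with $\nxt(v)$, leaving $v$ single if $\nxt(v)=\bot$. In a departure no $\nxt(v)$ equals $a$, since the walk would then return to $X(a)$.

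\begin{lemma}\label{lem:chain}
Let a chain step of $a$ turn $X$ into $X'$.
\begin{enumerate}
\item[(a)] $X'$ is stable in the new market, and the symmetric difference of $X$ and $X'$ is empty or a path starting at $a$.
\item[(b)] Let $u,v\ne a$. If $u$ lies strictly between $X(v)$ and $X'(v)$ in the order of $v$, then $\{u,v\}$ is slack in $X$ or in $X'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the agents on the side of the walk proposers, and the others receivers. No receiver other than $a$ becomes worse off. Moreover:
\begin{center}
$(*)$\quad each proposer $v$ likes $X'(v)$ at least as much as anyone who desires $v$ in $X$.
\end{center}
Stability follows as in Lemma~\ref{lem:cycle}. The path is $a$, followed by the rest of the walk interleaved with the agents $\nxt(v)$.

For (b), first let $v$ be a proposer. Then $u$ comes after $X(v)$ and before $\nxt(v)$, so the pair is slack in $X$. Now let $v$ be a receiver. Then $v$ prefers $X'(v)$ to $u$, and desires $u$ in $X$. By $(*)$, $u$ does not desire $v$ in $X'$. So the pair is slack in $X'$. \qed
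\end{proof}

\section{Algorithm $\zeta$: Repairing the Matching}

Algorithm $\zeta$ in Fig.~\ref{fig:zeta} handles an update that concerns a man. For a woman, exchange the two sides. At certain points it \emph{commits} a \emph{snapshot}, which is a market together with a stable matching, to the data structure of Section~\ref{sec:eta}. The initial snapshot is computed by the GS algorithm.

\begin{figure}
\fbox{\begin{minipage}{0.96\textwidth}\sf
{\bf input}: $M(P)$, $W(P)$, and an update of man $a$ that turns $P$ into $P'$\\
{\bf output}: $M(P')$ and $W(P')$\\[4pt]
(1) $X:=W(P)$; commit $(P,X)$;\\
(2) {\bf if} $a$ leaves {\bf then}\\
(3) \h {\bf while} $a$ is matched and the walk from $X(a)$ runs into a cycle\\
\h\h\h eliminate that cycle;\\
(4) \h commit $(P,X)$; remove $a$ by a chain step; commit $(P-a,X)$;\\
(5) {\bf if} $a$ arrives or returns {\bf then} add $a$ by a chain step; commit $(P',X)$;\\
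(6) from a copy of $X$, eliminate cycles of men until none is left; output it as $W(P')$;\\
(7) from a copy of $X$, do the same for women; output it as $M(P')$;
\end{minipage}}
\caption{Algorithm $\zeta$ for one update.\label{fig:zeta}}
\end{figure}

When $a$ changes his preferences, the intermediate market $P-a$ may have many flexible agents. The algorithm is arranged so that it never eliminates a cycle of that market.

\begin{lemma}\label{lem:correct}
Both chain steps of Algorithm $\zeta$ are defined, and its output is correct.
\end{lemma}
\begin{proof}
Suppose that $a$ leaves, and let $Y=W(P-a)$. We claim that through line (4) no woman prefers $Y$ to $X$. This holds initially by (F3). If $a$ is matched, his partner has a different partner in $Y$, so she lies in the set $Z$ of Lemma~\ref{lem:closed}. By part (b), so does her whole walk. By part (a), moving women of the walk to their $\nxt$ preserves the claim.

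Line (3) terminates because women only move down their lists, and then the chain step is defined. Its result is stable in $P-a$ and at least as good as $Y$ for every woman. Hence it equals $Y$.

So line (5) always starts from the woman-optimal matching of the current market. By Corollary~\ref{cor:worst} there is no cycle of men. The arrival does not alter $\nxt$ for the other men, and the walk cannot return to the single man $a$. Therefore it stops. Lines (6) and (7) are correct by Corollary~\ref{cor:worst}. \qed
\end{proof}

Two consecutive snapshots are related by a chain step, or else they have the same market. We call the second case a \emph{lattice step}. Its \emph{weight} is the number of agents whose partner changes. An update commits at most four snapshots, and its lattice steps have total weight at most $2d(P)$.

\subsection{An Efficient Implementation of Algorithm $\zeta$}

The data structure will provide one operation. A \emph{scan} for $v$ lists the agents who desire $v$ in the latest snapshot, in the order of $v$. Producing one more item, or reporting the end, takes $O(\log^2 n)$ time. Many scans may be open at once.

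\begin{lemma}\label{lem:zetatime}
Apart from its commits, Algorithm $\zeta$ takes time
\[O\big((n+L\,d(P)+L\,d(P'))\log^2 n\big).\]
\end{lemma}
\begin{proof}
Each of lines (3), (6) and (7) starts from the latest snapshot and eliminates cycles on one side of one market. Let that market have $d$ flexible agents. The other side only improves, so the set of agents who desire a given $v$ on the moving side only shrinks. We keep one scan open for $v$. To evaluate $\nxt(v)$, we advance it past the agents who no longer desire $v$. Such an agent has changed partner and is flexible. Hence there are at most $dL$ advances in total.

Keep the current walk on a stack. When it meets itself, pop and eliminate the cycle. The remaining stack is still a walk, because only the partners of popped agents have changed. If the stack becomes empty, start again from the required agent.

Line (3) ends when the walk stops. In lines (6) and (7), when the walk stops or reaches a marked agent, we mark and pop the whole stack and restart from an unmarked agent. The walk from a marked agent never changes, since later cycles contain only unmarked agents. When all are marked, no cycle is left.

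Each push ends with a move down a list, with a mark, or on the final stack. There are at most $dL$ moves, so $\nxt$ is evaluated $O(n+dL)$ times. A chain step needs at most $n$ first items of scans and one pass over the list of $a$. \qed
\end{proof}

\section{Histories of Proposals}\label{sec:hist}

Fix a set $T$ of $g$ consecutive snapshots, with matchings $X_t$ for $t\in T$. An agent is \emph{permanent} if it is present in all of them, and \emph{transient} if it is present in some but not all. There are fewer than $g$ transient agents.

For a permanent agent $v$, merge its lists over $T$ into one list. To do so, leave departed agents in place and insert each arrival consistently with the agents then present. The \emph{history} of a prefix $Q$ of this list is
\[ h(v,Q)=\{t\in T: X_t(v)\in Q\}. \]
Two prefixes are \emph{adjacent} to an agent $u$ on the list: the one that ends just before $u$, and the one that ends at $u$. Their histories are equal if $u$ and $v$ are never matched to each other.

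\begin{definition}[crossing pair]
A pair is \emph{crossing} if it belongs to some $X_t$ and either
(i) both members are permanent and it is slack in some $X_{t'}$, or
(ii) exactly one member is permanent.
\end{definition}

In a fixed market there are no crossing pairs, by the familiar opposition of interests between partners. The next lemma says that a few arrivals and departures create only a few.

\begin{lemma}\label{lem:count}
There are at most $g^3/2$ crossing pairs of type (i), and at most $g^2$ of type (ii).
\end{lemma}
\begin{proof}
For a pair $e$, let $\mu_e$ be the number of snapshots in which it is matched. Each transient agent is matched in at most $g$ snapshots. So the sum of $\mu_e$ over pairs of type (ii) is at most $g^2$, which proves the second claim.

Let $\varphi(H)=|H|(g-|H|)$. For a permanent $v$ and $e=\{u,v\}$, let $b_{vu}$ count the snapshots in which $v$ has a partner better than $u$. Extending a prefix of $v$ by $u$ increases $\varphi$ of its history by
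\[ \Delta_{vu}=\mu_e\,(g-2b_{vu}-\mu_e). \]
Since $\varphi(\emptyset)=0$ and $\varphi\ge0$, these increments have a nonnegative sum along the list of $v$.

Suppose that $u$ is also permanent, and let $\sigma_e$ count the snapshots in which $e$ is slack. Whenever $e$ is not matched, stability gives at least one member a better partner. Both have better partners exactly when $e$ is slack. Thus $b_{vu}+b_{uv}=g-\mu_e+\sigma_e$, and
\[ \Delta_{vu}+\Delta_{uv}=-2\mu_e\sigma_e. \]
If $u$ is transient, we use $\Delta_{vu}\le g\mu_e$. Summing over the lists of all permanent agents gives
\[ 0\le -2\sum_e\mu_e\sigma_e+g^3, \]
where $e$ ranges over pairs of permanent agents. Each pair of type (i) has $\mu_e\sigma_e\ge1$. \qed
\end{proof}

For every crossing pair $\{u,v\}$ and every permanent member $v$ of it, take the histories of the two prefixes of $v$ adjacent to $u$. Let $\HH$ consist of these sets, their complements in $T$, and $\emptyset$ and $T$. Then $|\HH|\le4g^3+4g^2+2\le10g^3$.

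\begin{lemma}\label{lem:spread}
Suppose that a chain step leads from $X_t$ to $X_{t+1}$. Let $v$ be permanent, and let $Q$ be a prefix that contains exactly one of $X_t(v)$ and $X_{t+1}(v)$. Then $h(v,Q)\in\HH$.
\end{lemma}
\begin{proof}
Call such prefixes active; no prefix contains $\bot$. The active prefixes of $v$ are consecutive. Two neighboring ones differ by an agent $u$ strictly between the two partners of $v$. If $\{u,v\}$ is never matched, their histories are equal. Otherwise the pair is crossing, by Lemma~\ref{lem:chain}(b) if $u$ is permanent and by definition if not. Then both histories lie in $\HH$. So it suffices to find one active prefix of $v$ with its history in $\HH$.

Let $z_0,z_1,\dots,z_k$ be the path of Lemma~\ref{lem:chain}(a). Only its agents have active prefixes, and $z_0$ is transient. We use induction along the path. Let $z_i$ be permanent. One of its two partners is $z_{i-1}$, so one of its active prefixes is adjacent to $z_{i-1}$. If $\{z_{i-1},z_i\}$ is crossing, we are done.

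Otherwise both agents are permanent and the pair is never slack. It is matched in exactly one of $X_t$ and $X_{t+1}$. In the other, exactly one member desires the other member. Name them so that $x$ desires $y$. Then $y$ is the better of the two partners of $x$, so the prefix of $x$ ending at $y$ is active. Its history is the set of times at which $x$ does not desire $y$. Likewise $x$ is the worse of the two partners of $y$, so the prefix of $y$ ending just before $x$ is active. Its history is the set of times at which $y$ has a partner better than $x$.

The pair is never slack and never blocking, so these two histories are complementary. The one belonging to $z_{i-1}$ lies in $\HH$ by induction. Hence so does the one belonging to $z_i$. \qed
\end{proof}

\begin{theorem}\label{thm:hist}
For any $g$ consecutive snapshots there is a family $\HH$ of at most $10g^3$ sets, including $\emptyset$, with the following property. Let $\{u,v\}$ be a pair of permanent agents such that no lattice step between these snapshots changes the partner of $u$. Then $\{t: u\text{ desires }v\text{ in }X_t\}\in\HH$.
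\end{theorem}
\begin{proof}
This set is the complement of the history of the prefix of $u$ ending at $v$. If that history is neither $\emptyset$ nor $T$, it contains exactly one of two consecutive times. The step between them changes the partner of $u$, so it is a chain step. Apply Lemma~\ref{lem:spread}. \qed
\end{proof}

\section{Algorithm $\eta$: Skipping Rejected Proposals}\label{sec:eta}

We now build the scans. Each pair gives two \emph{arcs}, $(v,u)$ and $(u,v)$. We call $(v,u)$ an arc of $v$, and say that it is \emph{live} in a snapshot if both agents are present and $u$ desires $v$. A scan for $v$ must list the live arcs of $v$.

Let $K=2^\lambda$ be the least power of two with $K^3\ge L$. Divide the snapshots into \emph{epochs} of length $K$. An arc is \emph{old} if it exists in the first snapshot of the epoch. Every other arc involves one of fewer than $K$ recent arrivals. At each commit we test these $O(KL)$ arcs directly and sort the live ones, and scans merge them in. From now on we consider only old arcs.

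For each \emph{level} $\ell=0,\dots,\lambda$, divide the epoch into \emph{blocks} of $2^\ell$ snapshots. Two arcs are in the same \emph{level-$\ell$ class} if they have been live in exactly the same snapshots, from the start of the current level-$\ell$ block up to and including the latest one.

\begin{definition}[leader]
An arc of $v$ is a \emph{level-$\ell$ leader} if it comes first, in the order of $v$, among the arcs of $v$ in its level-$\ell$ class. The set of level-$\ell$ leaders is $R_\ell$, and $R_{\lambda+1}$ is the set of all old arcs.
\end{definition}

Classes of level $\ell+1$ refine those of level $\ell$. Therefore $R_0\subseteq R_1\subseteq\dots\subseteq R_{\lambda+1}$. During a level-$\ell$ block, the classes at levels $\ell$ and above only split, so $R_\ell$ and $R_{\ell+1}$ only grow.

\begin{lemma}\label{lem:leaders}
For $\ell\le\lambda$ we have $|R_\ell|=O(n8^\ell+LD)$, where $D$ is the total weight of the lattice steps inside the current level-$\ell$ block.
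\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:hist} to the snapshots of the block so far. At most $2^{\ell+1}L$ old arcs have a transient end. For at most $LD$ old arcs $(v,u)$, a lattice step has changed the partner of $u$. For every other arc, the set of times at which it is live lies in $\HH$. This includes arcs with an end that left before the block, for which the set is empty. So each agent has at most $10\cdot8^\ell$ leaders among these other arcs. \qed
\end{proof}

At the start of an epoch we freeze a copy of every list. Level $\ell$ stores the arcs $(v,u)\in R_{\ell+1}$ in two balanced search trees:
\begin{itemize}
\item $A_\ell$, with key (name of the level-$\ell$ class, $v$, position of $u$ in the frozen list of $v$);
\item $B_\ell$, with key ($u$, position of $v$ in the frozen list of $u$).
\end{itemize}
Keys are compared lexicographically, and each arc has pointers to its nodes.

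\begin{lemma}\label{lem:scan}
These trees support scans in $O(\log^2n)$ time per item.
\end{lemma}
\begin{proof}
The live arcs form one level-$0$ class. A search in $A_0$ finds the leader of $v$ in it, if there is one. Any other live arc $e$ of $v$ lies in $R_{\ell+1}\setminus R_\ell$ for exactly one $\ell$. The leader of $v$ in the level-$\ell$ class of $e$ is stored in $A_\ell$. So the predecessor of $e$ in $A_\ell$ is a better arc of $v$ in the same class, and it is live. Call it the parent of $e$.

This arranges the live arcs of $v$ in a rooted tree in which parents precede children. An arc has at most $\lambda+1$ children, found among its successors in $A_0,\dots,A_\lambda$. Start a priority queue with the root. To produce an item, remove the best arc and insert its children. \qed
\end{proof}

\subsection{An Efficient Implementation of Algorithm $\eta$}

We must split classes without inspecting all arcs. Cut the frozen list of each agent $u$ into intervals called \emph{runs}, so that the arcs $(v,u)$ with $v$ in one run have been live at the same times throughout the epoch. In any snapshot, the agents on this list whom $u$ desires are the present agents of some prefix. Thus a commit needs one new cut at the end of that prefix, and two around an agent who has just left. There are $O(nK)$ runs. Each stores the name of its class at every level. Fig.~\ref{fig:eta} shows how a snapshot is processed.

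\begin{figure}
\fbox{\begin{minipage}{0.96\textwidth}\sf
{\bf input}: a new snapshot\\
{\bf output}: the updated sets $R_\ell$ and trees $A_\ell$, $B_\ell$\\[4pt]
(1) refine the runs, and mark each as live or not;\\
(2) {\bf for} $\ell:=\lambda$ {\bf down to} $0$\\
(3) \h {\bf if} a level-$\ell$ block starts {\bf then}\\
\h\h\h form the live and the non-live class; build $A_\ell$, $B_\ell$ and $R_\ell$ from $R_{\ell+1}$;\\
(4) \h {\bf else} insert the new members of $R_{\ell+1}$ in $A_\ell$, $B_\ell$ under their old class names;\\
(5) \h\h add up run lengths to get the sizes of the live and non-live part of each class;\\
(6) \h\h {\bf for} each class with two nonempty parts\\
(7) \h\h\h give the smaller part a new name;\\
(8) \h\h\h list its stored arcs by one range query in $B_\ell$ per run; rekey them in $A_\ell$;\\
(9) \h\h\h for each rekeyed $(v,u)$, put the first arc of $v$ in each part into $R_\ell$;
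\end{minipage}}
\caption{Algorithm $\eta$ for one commit.\label{fig:eta}}
\end{figure}

\begin{lemma}\label{lem:etatime}
Algorithm $\eta$ is correct. An epoch whose lattice steps have total weight $D$ takes $O(nL\log^2n+LD\log^3n)$ time.
\end{lemma}
\begin{proof}
When level $\ell$ is processed, $R_{\ell+1}$ is already up to date and contains all level-$\ell$ leaders. A split gives $v$ a new leader only if $v$ has arcs in both parts. In that case its first arc in the smaller part is stored and is rekeyed. So line (9) finds every new leader.

Freezing the lists takes $O(nL\log n)$ time. The work on runs and on arcs that are not old takes $O(nK\log^2n)$ time per commit, hence $O(nK^2\log^2n)$ per epoch. The remaining work is $O(\log n)$ for each insertion or rekeying.

Line (5) measures a class by all of its arcs, stored or not. Whenever an arc is rekeyed, the size of its class is at least halved. So it is rekeyed $O(\log n)$ times per block. A level-$\ell$ block therefore costs $O(|R_{\ell+1}|\log^2n)$, with $R_{\ell+1}$ taken at the end of the block.

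For $\ell=\lambda$ there is one block, and $|R_{\lambda+1}|\le nL$. For $\ell<\lambda$ there are $K/2^\ell$ blocks, two in each block of level $\ell+1$. By Lemma~\ref{lem:leaders}, their values of $|R_{\ell+1}|$ add up to $O(nK4^\ell+LD)$. The sum over all levels is $O(nL+nK^3+LD\log n)$, and $K^3=O(L)$. \qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $P_0,\dots,P_U$ be markets with at most $n$ agents and lists of length at most $L$, each obtained from the previous one by an update. A deterministic online algorithm outputs $M(P_s)$ and $W(P_s)$ for every $s$ in total time
\[ O\Big(nL\log^2n+U\,nL^{2/3}\log^2n+L\log^3n\sum_{s=0}^{U}d(P_s)\Big). \]
The algorithm does not need to know the numbers $d(P_s)$.
\end{theorem}
\begin{proof}
Solve $P_0$ by the GS algorithm, and then run Algorithm $\zeta$ with Algorithm $\eta$ handling the commits. There are at most $4U+1$ snapshots, hence $O(1+U/K)$ epochs. The lattice steps have total weight at most $2\sum_s d(P_s)$. Apply Lemmas~\ref{lem:correct}, \ref{lem:zetatime}, \ref{lem:scan} and~\ref{lem:etatime}. \qed
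\end{proof}

The two optimal matchings give access to all the others.

\begin{corollary}\label{cor:closest}
Let $P$ be the market after some update, let $d=d(P)$, and let $I$ be any proposal vector. A stable matching whose proposal vector is closest to $I$ in $\ell_1$ distance can be found in a further $\tilde O(n+d^{2+o(1)})$ time.
\end{corollary}
\begin{proof}
Form a market $P^\circ$ on the flexible agents. Keep a pair if each member likes the other at least as much as its own worst stable partner. Every stable matching of $P$ restricts to a perfect stable matching of $P^\circ$. By (F2), all stable matchings of $P^\circ$ are perfect.

Conversely, extend a stable matching of $P^\circ$ by the couples that are not flexible. Suppose that $\{u,v\}$ blocks the result. Each member then prefers the other to its own worst stable outcome. If both are flexible, the pair blocks in $P^\circ$. If $u$ is not flexible, the pair blocks the stable matching of $P$ that is worst for $v$. Both are impossible.

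It remains to find a minimum-cost stable matching of $P^\circ$. The cost of a pair is the absolute difference between the man's entry in $I$ and his rank of the woman in $P$. This problem reduces to a minimum cut in a network of size $O(d^2)$, built in $\tilde O(d^2)$ time, with integer capacities polynomial in $n$ \cite{ilg,gi}. The deterministic maximum-flow algorithm of \cite{flow} finds such a cut in $\tilde O(d^{2+o(1)})$ time. \qed
\end{proof}

In particular, $I$ may describe the previous matching. When $d\le n^{1-\Omega(1)}$ throughout, one can move to the closest stable matching after every update in truly subquadratic amortized time.

\begin{corollary}\label{cor:greedy}
Suppose that one fixed strict ranking of all pairs that ever occur induces every list. Then $U$ updates take $O((nL+Un\sqrt L)\log^2n)$ time.
\end{corollary}
\begin{proof}
The only stable matching is the greedy one, so $d=0$. We sharpen Lemma~\ref{lem:count} by the argument of G\'al and Robere \cite{gr}. Run the greedy algorithm on $g$ snapshots simultaneously. Label a man with the set of times at which he is present and still single, and a woman with the complement of her corresponding set. Processing a pair replaces its two labels by their intersection and union. A pair of permanent agents is crossing exactly when the two labels are incomparable at that moment.

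Initially fewer than $g$ labels differ from $\emptyset$ and $T$, so fewer than $g^2$ pairs of labels are incomparable. Processing comparable labels at most swaps them. Processing incomparable labels makes them comparable, and any third label is comparable with at least as many of the two as before. Hence there are fewer than $g^2$ crossing pairs of type (i), and $|\HH|=O(g^2)$.

Now $8^\ell$ becomes $4^\ell$ in Lemma~\ref{lem:leaders}, and $nK^3$ becomes $nK^2$ in Lemma~\ref{lem:etatime}. Take $K=\Theta(\sqrt L)$. \qed
\end{proof}

\section{A Lower Bound for Large Cores}

The Online Matrix-Vector (OMv) conjecture \cite{hkns} concerns a Boolean $k\times k$ matrix and $k$ vectors, revealed one at a time. It states that no algorithm with error probability at most $1/3$ computes the $k$ products online in total time $O(k^{3-\epsilon})$, for any $\epsilon>0$. Henzinger et al.\ \cite{hkns} show that it implies the same bound for the following problem. After polynomial preprocessing of a matrix $C$, we receive $k$ queries $S,S'\subseteq\{1,\dots,k\}$ online. For each, we must decide whether $C_{ij}=1$ for some $i\in S$ and $j\in S'$.

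\begin{theorem}\label{thm:lower}
Assume the OMv conjecture and let $\epsilon>0$. No online algorithm with polynomial preprocessing and error probability at most $1/3$ outputs a stable matching after each of up to $n$ arrivals, in markets of at most $n$ agents, in total time $O(n^{3-\epsilon})$. This holds even for complete lists.
\end{theorem}
\begin{proof}
We encode $C$ by precedences between rotations, in the spirit of \cite{il}. Row $i$ has men $p_i,p'_i$ and women $q_i,q'_i$. Column $j$ has men $r_j,r'_j$ and women $s_j,s'_j$. For a query, a man $x$ arrives who lists the $q_i$ with $i\in S$, and a woman $y$ arrives who lists the $r_j$ with $j\in S'$. The other lists are below. Sets are in arbitrary order, and a bracketed agent appears only where the listing is mutual.
\[
\begin{array}{ll@{\qquad\qquad}ll}
p_i: & q_i,\ \{s_j: C_{ij}=1\},\ q'_i & q_i: & p'_i,\ [x],\ p_i\\
p'_i: & q'_i,\ q_i & q'_i: & p_i,\ p'_i\\
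r_j: & s_j,\ [y],\ s'_j & s_j: & r'_j,\ \{p_i: C_{ij}=1\},\ r_j\\
r'_j: & s'_j,\ s_j & s'_j: & r_j,\ r'_j
\end{array}
\]
We claim that in any stable matching, $x$ is matched if and only if the answer is yes.

Suppose that the answer is no. Give the women their first choices in the rows of $S$ and in the columns outside $S'$. Give the men their first choices in the remaining rows and columns. Leave $x$ and $y$ single. Every pair has a member with its first choice, so this matching is stable. By (F2), $x$ is single in every stable matching.

Now suppose that $x$ is single in a stable matching. If some $p_i$ is not matched to $q_i$, then $q_i$ must hold $p'_i$. Since $p'_i$ then desires $q'_i$, she must hold $p_i$. So every $p_i$ is matched to $q_i$ or $q'_i$, and no $s_j$ holds a man from a row. The same argument now shows that every $r_j$ is matched to $s_j$ or $s'_j$. Thus $y$ is single.

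For $i\in S$, the pair $\{x,q_i\}$ does not block, so $p_i$ is matched to $q'_i$. For $j\in S'$, the pair $\{r_j,y\}$ does not block, so $r_j$ is matched to $s_j$. If $C_{ij}=1$, then $\{p_i,s_j\}$ would block. So the answer is no, and the claim is proved.

After the query, retire $x$ by the arrival of a woman who lists only $x$ and whom $x$ ranks first. Retire $y$ likewise. These couples are in every stable matching and do not affect the others. The $k$ queries take $4k$ arrivals and $n=12k$ agents, which proves the bound.

For complete lists, always keep the unlisted agents at the end of each list. Deleting the added pairs from a stable matching of the completed market leaves a stable matching of the original one. \qed
\end{proof}

Since $d\le n$, the term $nd$ in our bound cannot be replaced by $nd^{1-\epsilon}$ or $n^{1-\epsilon}d$ unless the conjecture fails.

\section{Conclusions and Future Work}

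Consider markets with at most $n^c$ flexible agents. For every $c<1$, stability can be restored in truly subquadratic amortized time. For $c=1$ it cannot be restored that fast online, unless the OMv conjecture is false.

Several questions remain. We do not know whether the exponent $5/3$ can be lowered when the stable matching is unique, or whether the bound can be made worst-case. The lower bound uses updates that arrive online and carry long lists. Is subquadratic time possible for large cores if each update changes a single pair, or if the updates are known in advance? Finally, Corollary~\ref{cor:closest} is a dynamic result. It does not settle the static question of Garg and Hu, whether the closest stable vector can always be found in $O(n^2)$ time.

\end{document}
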